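\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle_k}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the General $\widetilde{\Omega}(\sqrt{T\gamma_T})$ Lower Bound\\ for Kernel Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In kernel bandits, a learner uses $T$ noisy queries to maximize a function from a ball of a Reproducing Kernel Hilbert Space (RKHS). Ma and Scarlett recently proved that the minimax regret is $\Omega(\sqrt{T\gamma_T/\log T})$ whenever the kernel is continuous and non-constant and the domain is compact, where $\gamma_T$ is the maximum information gain. They deduced this from a bound in terms of an effective dimension. We give a short proof of both bounds, with slightly better constants. It uses a single hard function, built from the policy's behavior on the zero function, and one variance computation. It needs no optimal design, no discretization of the domain, and no case distinction.
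\end{abstract}

\section{Introduction}

A kernel bandit algorithm repeatedly queries an unknown function of bounded RKHS norm, sees noisy values, and pays for each query its gap to the maximum \citep{Srinivas10}. The best known guarantees for general kernels are of order $\sqrt{T\gamma_T}$ up to logarithmic factors. \citet{MaScarlett26} showed that, up to such factors, no non-constant continuous kernel on a compact domain allows a better rate.

Their proof is the only one we know of. It selects a regularized $D$-optimal design, uses the optimality conditions of that design to build a family of hard functions, and averages over the family. A second construction handles small effective dimension. For compact domains, the argument is repeated on a fine net, with an additional estimate for queries off the net. We ask: \emph{Can one elementary construction cover every case?}

It can, if the hard function is chosen after the policy. The policy's queries on the zero function determine a norm on feature vectors, and a two-point argument bounds the regret below by the diameter of the domain in this norm. The main observation is that this diameter controls the effective dimension of \emph{every} design, because the largest squared distance between two points is at least the mean squared distance between two random points.

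This gives the following:
\begin{itemize}
\item One short argument proves the $\Omega(\sqrt{Td_T})$ and $\Omega(\sqrt{T\gamma_T/\log T})$ bounds of \citet{MaScarlett26}, where $d_T$ is their effective dimension. It covers finite and compact domains, both in expectation and with probability $1/4$.
\item The bound holds for the effective dimension of an arbitrary design, and the constants $1/16$ (finite domains) and $1/32$ (compact domains) both become $1/14$.
\end{itemize}

\subsection{Setup}
\label{sec:setup}

The domain $\X\subseteq\mathbb{R}^d$ is nonempty and compact, and may be finite. The kernel $k$ is continuous, positive semidefinite and non-constant, with $k(x,x)\le 1$ on $\X$. Its RKHS $\Hk$ is separable, and its feature map $\phi(x):=k(x,\cdot)$ is continuous. Each $g\in\Hk$ satisfies $g(x)=\ip{g}{\phi(x)}$, so $|g(x)|\le\norm{g}_k$. A constant $\phi$ would make $k$ constant, and therefore
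\[
\Delta_k:=\max_{x,x'\in\X}\norm{\phi(x)-\phi(x')}_k>0 .
\]

Fix $B,\sigma>0$ and a horizon $T\ge1$. The unknown function $f$ lies in $\mathcal{F}_k(B):=\{g\in\Hk:\norm{g}_k\le B\}$. In round $t$, a policy $\pi$ selects $X_t\in\X$ using the past and its own randomness. It receives $Y_t=f(X_t)+\xi_t$, where $\xi_t\sim N(0,\sigma^2)$ is fresh independent noise. We write $P_f$ and $\E_f$ for the law of $(X_t,Y_t)_{t\le T}$ and its expectation. The regret and the minimax regret are
\[
R_T(\pi,f):=\sum_{t=1}^T\Bigl(\max_{x\in\X}f(x)-f(X_t)\Bigr),
\qquad
R_T^*:=\inf_\pi\sup_{f\in\mathcal{F}_k(B)}\E_f[R_T(\pi,f)] .
\]

\paragraph{Effective Dimension.}
A \emph{design} is a Borel probability measure $\nu$ on $\X$. Its second moment operator $M_\nu$ on $\Hk$ is defined by $\ip{g}{M_\nu h}=\int gh\,d\nu$. With $\rho:=\sigma^2/(B^2T)$, its effective dimension is
\begin{equation}
d_\rho(\nu):=\tr\bigl(M_\nu(M_\nu+\rho I)^{-1}\bigr)=\tr\bigl(I-\rho(M_\nu+\rho I)^{-1}\bigr).
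\label{eq:dim}
\end{equation}
The quantity $d_T$ of \citet{MaScarlett26} is $d_\rho(\nu)$ for one particular finitely supported $\nu$.

\paragraph{Maximum Information Gain.}
With $\lambda:=\sigma^2/B^2=\rho T$ and $K(x_{1:T}):=[k(x_s,x_t)]_{s,t\le T}$, let
\[
\gamma_T:=\frac12\max_{x_{1:T}\in\X^T}\log\det\bigl(I+\lambda^{-1}K(x_{1:T})\bigr).
\]

\paragraph{Other Notations.}
The symbol $\preceq$ is the positive semidefinite order, which is reversed by inverting positive invertible operators. For such an operator $V$, we put $\norm{g}_{V^{-1}}^2:=\ip{g}{V^{-1}g}$. We take traces only of positive semidefinite operators, for which $\tr S=\sum_i\ip{e_i}{Se_i}$ in any orthonormal basis $(e_i)$. In particular, the trace is monotone.

\subsection{Related Work}

\paragraph{Upper and Lower Bounds for Kernel Bandits.}
Regret was first bounded through $\gamma_T$ by \citet{Srinivas10}, and the rate $\widetilde O(\sqrt{T\gamma_T})$ is due to \citet{Valko13}. Lower bounds for particular kernels appear in \citet{Scarlett17} and \citet{Iwazaki26}. The general bound is due to \citet{MaScarlett26}, from whom we reuse three ingredients. The first is the two-point argument that they apply when $d_T<4$, which we run in a different norm. The second is the device of adding two moment operators and using monotonicity of the trace, found in an auxiliary lemma of their Appendix~B. The third is the scalar inequality \eqref{eq:scalar}. All three are proved below.

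\paragraph{Policy-Dependent Hard Instances.}
Comparing with a reference run through Pinsker's inequality follows \citet{Auer02}. For finitely many arms, it is standard to perturb the arm played least in the reference run \citep[Chapter~15]{Lattimore20}. For linear bandits, \citet{Lattimore17} perturb along a difference of actions transformed by the inverse of the policy's expected design matrix, and obtain asymptotic instance-dependent bounds. Our hard function is a regularized form of that perturbation.

\paragraph{Experimental Design and Effective Dimension.}
Bounding a maximum below by an average that equals a trace is the easy half of the equivalence theorem of \citet{Kiefer60}. The original proof relies on the other half, in the regularized form of \citet[Lemma~15]{Camilleri21}, whereas ours only averages. The supremum of \eqref{eq:dim} over designs appears in the adversarial upper bounds of \citet{Zhang26}, and \citet{Janz26} determine its empirical counterpart for broad classes of kernels.

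\section{The Compact Domain Setting}

\subsection{Statement of Results}

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{sec:setup}, every design $\nu$ satisfies
\[
R_T^*\ \ge\ \min\{1,\Delta_k\}\cdot\frac{\sigma}{14}\sqrt{T\,d_\rho(\nu)} .
\]
Moreover, for each policy $\pi$ there is an $f\in\mathcal{F}_k(B)$ such that, with probability at least $1/4$, the regret $R_T(\pi,f)$ is at least twice the right-hand side.
\end{theorem}

\begin{corollary}
\label{cor:gamma}
In the setting of Section~\ref{sec:setup},
\[
R_T^*\ \ge\ \min\{1,\Delta_k\}\cdot\frac{\sqrt2\,\sigma}{14}\sqrt{\frac{T\gamma_T}{1+\log(1+B^2T/\sigma^2)}} ,
\]
and the second assertion of Theorem~\ref{thm:main} also holds for this right-hand side.
\end{corollary}

\subsection{Proofs}

Fix a policy $\pi$ and a design $\nu$. Let $\mu:=\frac1T\sum_{t=1}^TP_0(X_t\in\cdot\,)$ be the average query distribution of $\pi$ on the zero function, and define
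\[
V:=M_\mu+M_\nu+\rho I,
\qquad
D:=\max_{x,x'\in\X}\norm{\phi(x)-\phi(x')}_{V^{-1}}>0 .
\]
The maximum is attained by compactness. Each summand of $V$ has one role. The term $M_\nu$ relates $D$ to the effective dimension, $M_\mu$ makes the hard function difficult for $\pi$ to detect, and $\rho I$ keeps that function in $\mathcal{F}_k(B)$. We first bound $D$ from below, and then show that $\pi$ incurs regret of order $\sigma D\sqrt T$.

\begin{lemma}
\label{lem:diam}
We have $d_\rho(\nu)\le(1+2/\Delta_k^2)\,D^2$.
\end{lemma}

\begin{proof}
Draw $Z,Z'$ independently from $(\mu+\nu)/2$, and put $m:=\E[\phi(Z)]$ and $b:=\norm{m}_{V^{-1}}^2$. Then
\begin{equation}
D^2\ \ge\ \E\norm{\phi(Z)-\phi(Z')}_{V^{-1}}^2\ =\ 2\,\E\norm{\phi(Z)}_{V^{-1}}^2-2b .
\label{eq:variance}
\end{equation}
By Parseval's identity, followed by $V\succeq M_\nu+\rho I$ and \eqref{eq:dim},
\begin{equation}
2\,\E\norm{\phi(Z)}_{V^{-1}}^2
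=\tr\bigl(V^{-1/2}(M_\mu+M_\nu)V^{-1/2}\bigr)
=\tr(I-\rho V^{-1})
\ \ge\ d_\rho(\nu).
\label{eq:trace}
\end{equation}
It remains to show that $b\le D^2/\Delta_k^2$. For $g\in\Hk$, we have $\ip{g}{Vg}=2\,\E[g(Z)^2]+\rho\norm{g}_k^2$ and $|g(Z)|\le\norm{g}_k$. Hence
\[
(2+\rho)\bigl(\E[g(Z)]\bigr)^2\ \le\ \ip{g}{Vg}\ \le\ (2+\rho)\norm{g}_k^2 .
\]
At $g=V^{-1}m$, the left inequality reads $(2+\rho)b^2\le b$. The right inequality gives $V^{-1}\succeq I/(2+\rho)$, so $D^2\ge\Delta_k^2/(2+\rho)$. Therefore
\begin{equation}
b\ \le\ \frac1{2+\rho}\ \le\ \frac{D^2}{\Delta_k^2},
\label{eq:mean}
\end{equation}
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: Construct the hard function.}
Let $x_+,x_-$ attain $D$, and set
\[
f:=\frac{\sigma}{2D\sqrt T}\,V^{-1}\bigl(\phi(x_+)-\phi(x_-)\bigr),
\quad\text{so that}\quad
\ip{f}{Vf}=\frac{\sigma^2}{4T},
\qquad
f(x_+)-f(x_-)=\frac{\sigma D}{2\sqrt T}.
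\]
Since $V\succeq\rho I$, we have $\norm{f}_k\le B/2$, so $\pm f\in\mathcal{F}_k(B)$. Since $V\succeq M_\mu$, we have $\int f^2d\mu\le\sigma^2/(4T)$. Define
\[
A:=\biggl\{\frac1T\sum_{t=1}^Tf(X_t)\le\frac{f(x_+)+f(x_-)}2\biggr\},
\qquad
r:=\frac T2\bigl(f(x_+)-f(x_-)\bigr)=\frac{\sigma D\sqrt T}{4}.
\]
On $A$, comparing with $x_+$ gives $R_T(\pi,f)\ge r$. On $A^c$, comparing with $x_-$ gives $R_T(\pi,-f)\ge r$.

\textbf{Step 2: Change of measure.}
The policy's contribution cancels in the likelihood ratio, so
\[
\log\frac{dP_0}{dP_{\pm f}}=\frac1{2\sigma^2}\sum_{t=1}^T\bigl(f(X_t)^2\mp2f(X_t)Y_t\bigr).
\]
Under $P_0$, the observation $Y_t$ is centered and independent of $X_t$. Thus
\[
D_{\mathrm{KL}}(P_0\Vert P_{\pm f})=\frac{T}{2\sigma^2}\int f^2d\mu\le\frac18 .
\]
Pinsker's inequality, $|P(A)-Q(A)|\le\sqrt{D_{\mathrm{KL}}(P\Vert Q)/2}$, now yields
\[
P_f(A)+P_{-f}(A^c)\ \ge\ \bigl(P_0(A)-\tfrac14\bigr)+\bigl(P_0(A^c)-\tfrac14\bigr)=\tfrac12 .
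\]
So on one of $f$ and $-f$, the regret is at least $r$ with probability at least $1/4$.

For the expectation, let $W:=R_T(\pi,f)$, viewed as a function of the queries, and let $L:=T(\max f-\min f)\ge2r$. Then $0\le W\le L$ and $R_T(\pi,-f)=L-W$. The last display holds for any event in place of $A$, so
\begin{equation}
\E_f[R_T(\pi,f)]+\E_{-f}[R_T(\pi,-f)]
=\int_0^L\bigl(P_f(W>s)+P_{-f}(W\le s)\bigr)\,ds\ \ge\ \frac L2\ \ge\ r .
\label{eq:expected}
\end{equation}
So one of the two expected regrets is at least $r/2$. Finally, Lemma~\ref{lem:diam} gives $D\ge\min\{1,\Delta_k\}\sqrt{d_\rho(\nu)/3}$. As $4\sqrt3<7$, we obtain $r\ge\min\{1,\Delta_k\}\cdot\frac\sigma7\sqrt{Td_\rho(\nu)}$, which proves both assertions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gamma}]
Let $x_{1:T}$ attain $\gamma_T$, with Gram matrix $K$ and empirical distribution $\nu$. The map $\Phi a:=\sum_ta_t\phi(x_t)$ from $\mathbb{R}^T$ to $\Hk$ satisfies $\Phi^*\Phi=K$ and $\Phi\Phi^*=TM_\nu$. Hence $\lambda^{-1}K$ and $\rho^{-1}M_\nu$ share their nonzero eigenvalues, with multiplicity. Each such eigenvalue $w$ is at most $\lambda^{-1}\tr K\le B^2T/\sigma^2$, so
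\begin{equation}
\log(1+w)=\frac{w}{1+w}\biggl(\frac{\log(1+w)}{w}+\log(1+w)\biggr)
\le\frac{w}{1+w}\bigl(1+\log(1+B^2T/\sigma^2)\bigr).
\label{eq:scalar}
\end{equation}
Summing over the eigenvalues gives $2\gamma_T\le d_\rho(\nu)\bigl(1+\log(1+B^2T/\sigma^2)\bigr)$. Now apply Theorem~\ref{thm:main} to $\nu$.
\end{proof}

\section{Refinements and Comparisons}

\subsection{When can the Factor $\min\{1,\Delta_k\}$ be Removed?}

This factor enters only through the second inequality in \eqref{eq:mean}. The first inequality alone gives $2b\le1$, so \eqref{eq:variance} and \eqref{eq:trace} yield $D^2\ge d_\rho(\nu)-1$. By \eqref{eq:expected}, every design with $d_\rho(\nu)\ge1$ therefore satisfies
\begin{equation}
R_T^*\ \ge\ \frac\sigma8\sqrt{T\bigl(d_\rho(\nu)-1\bigr)} .
\label{eq:nodelta}
\end{equation}
In particular, $R_T^*\ge\frac{\sigma}{16}\sqrt{Td_\rho(\nu)}$ as soon as $d_\rho(\nu)\ge4/3$.

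\subsection{Comparison with the Original Proof}

\paragraph{Recovering the Original Statements.}
\citet{MaScarlett26} take a regularized $D$-optimal design $\nu_T$ on a finite set, which is either $\X$ or a net $\tilde\X\subseteq\X$. They compute its effective dimension on the span $E$ of the features of that set. The operator $M_{\nu_T}$ maps into $E$ and vanishes on $E^\perp$, so their $d_T$, respectively $d_T(\tilde\X)$, equals $d_\rho(\nu_T)$. Moreover,
\[
\frac{\min\{1,\Delta_k\}}{14}\ \ge\ \frac{\min\{1,\Delta_k\}}{16}\ \ge\ \frac{\min\{1,2\Delta_k\}}{32},
\]
where the last two expressions are their constants for finite and compact domains. Hence Theorem~\ref{thm:main} with $\nu=\nu_T$ and Corollary~\ref{cor:gamma} imply the theorems and corollaries of their Sections~2.1 and~3.2, and the probability-$1/4$ bound of their Appendix~D.1, for all $T$, $B$ and $\sigma$. Their intermediate bounds for $d_T\ge4$ follow from \eqref{eq:nodelta}.

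Their Section~4.1 removes the logarithm when $\gamma_T$ grows polynomially. That deduction starts from the effective dimension bound, so it applies unchanged and we do not repeat it.

\paragraph{Steps That Are No Longer Needed.}
The original proof must bound its hard functions at every point that a policy might query. The optimality conditions supply this bound on a finite set, and the net extends it to $\X$. Here only $\int f^2d\mu$ must be small, which holds by construction on any domain. Likewise, the original threshold $d_T\ge4$ ensures that the peak of a random hard function dominates its mean. The pair $\pm f$ has mean zero, so one construction serves for every effective dimension. What we give up is an explicit prior that is hard for all policies at once, which the minimax statements do not require.

\section{Conclusion}

The general lower bound for kernel bandits follows from two facts about one diameter. A policy's worst-case expected regret is at least $\sigma D\sqrt T/8$, and $D^2$ is at least a constant multiple of $\min\{1,\Delta_k\}^2d_\rho(\nu)$. This recovers the main results of Ma and Scarlett in full. It does not narrow the logarithmic gaps to the upper bounds that they leave open.

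\begin{thebibliography}{99}

\bibitem[Auer et~al.(2002)]{Auer02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire (2002).
The nonstochastic multiarmed bandit problem.
\emph{SIAM Journal on Computing}, 32(1):48--77.

\bibitem[Camilleri et~al.(2021)]{Camilleri21}
R.~Camilleri, K.~Jamieson, and J.~Katz-Samuels (2021).
High-dimensional experimental design and kernel bandits.
In \emph{International Conference on Machine Learning}, pages 1227--1237.

\bibitem[Iwazaki(2026)]{Iwazaki26}
S.~Iwazaki (2026).
Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere.
arXiv:2602.17940.

\bibitem[Janz et~al.(2026)]{Janz26}
D.~Janz, A.~Akhavan, and A.~B. Tsybakov (2026).
Maximum effective dimension and information gain.
arXiv:2608.24450.

\bibitem[Kiefer and Wolfowitz(1960)]{Kiefer60}
J.~Kiefer and J.~Wolfowitz (1960).
The equivalence of two extremum problems.
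\emph{Canadian Journal of Mathematics}, 12:363--366.

\bibitem[Lattimore and Szepesv\'ari(2017)]{Lattimore17}
T.~Lattimore and C.~Szepesv\'ari (2017).
The end of optimism? An asymptotic analysis of finite-armed linear bandits.
In \emph{International Conference on Artificial Intelligence and Statistics}. arXiv:1610.04491.

\bibitem[Lattimore and Szepesv\'ari(2020)]{Lattimore20}
T.~Lattimore and C.~Szepesv\'ari (2020).
\emph{Bandit Algorithms}. Cambridge University Press.

\bibitem[Ma and Scarlett(2026)]{MaScarlett26}
C.~Ma and J.~Scarlett (2026).
A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits.
arXiv:2610.11082.

\bibitem[Scarlett et~al.(2017)]{Scarlett17}
J.~Scarlett, I.~Bogunovic, and V.~Cevher (2017).
Lower bounds on regret for noisy Gaussian process bandit optimization.
In \emph{Conference on Learning Theory}, pages 1723--1742.

\bibitem[Srinivas et~al.(2010)]{Srinivas10}
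N.~Srinivas, A.~Krause, S.~Kakade, and M.~Seeger (2010).
Gaussian process optimization in the bandit setting: No regret and experimental design.
In \emph{International Conference on Machine Learning}, pages 1015--1022.

\bibitem[Valko et~al.(2013)]{Valko13}
M.~Valko, N.~Korda, R.~Munos, I.~Flaounas, and N.~Cristianini (2013).
Finite-time analysis of kernelised contextual bandits.
In \emph{Conference on Uncertainty in Artificial Intelligence}, pages 654--663.

\bibitem[Zhang et~al.(2026)]{Zhang26}
Y.-J. Zhang, H.~Qiu, J.~Scarlett, and K.~Jamieson (2026).
Near-optimal regret in adversarial kernel bandits.
arXiv:2605.26585.

\end{thebibliography}

\end{document}
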